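# Label Prediction from Repeated Readings Under Dominance in Probability

Claude

*Autonomous unpublished manuscript*

## I. Problem Setup

A learner must choose among sensors of increasing cost and accuracy, and is never told a true label. Hanawal, Wang, Saligrama and Szepesvári¹ solve this problem for two sensors when the costly one is right whenever the cheap one is. Independent measurement noise destroys that property, and the weaker condition they try is not identifiable. We find the minimax regret when a later sensor is only *more likely* to be right, and the same instance can be measured again with fresh noise.

There are $K\ge2$ sensors with known costs $c_k\ge0$. Write $C_k=c_1+\dots+c_k$, and assume $c:=C_K\le1$. In round $t$, a hidden instance $(y_t,s_t)$ is drawn independently from an unknown distribution $\mathcal D$ on $\{\pm1\}\times[-1,1]^K$. Here $y_t$ is the label and $s_t^k$ is the skill of sensor $k$ on this instance.

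A *reading of depth $k$* costs $C_k$ and returns $\hat y^1,\dots,\hat y^k\in\{\pm1\}$, where

$$\Pr\{\hat y^j=y_t\mid y_t,s_t\}=(1+s_t^j)/2. \tag{1}$$

Given the instance, all outputs of all readings are independent. The error rate of sensor $k$ is $\gamma_k=(1-\mathbb E s^k)/2$.

In each round, a policy takes finitely many readings, chosen adaptively and possibly at random. It then predicts the label in any way it likes. Its loss $\mathcal L_t$ is the cost of the readings, plus one if the prediction is wrong. The loss is not observed, and past instances cannot be revisited.

**Optimal action in hindsight:** Action $a_k$ takes one reading of depth $k$ and predicts $\hat y^k$. The expected regret of a policy $\pi$ is

$$R_T(\pi)=\sum_{t=1}^T\mathbb E[\mathcal L_t]-T\min_k(\gamma_k+C_k). \tag{2}$$

**Assumptions:** We assume *dominance in probability*:

$$s^1\le s^2\le\dots\le s^K\quad\text{almost surely.} \tag{3}$$

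Otherwise $\mathcal D$ is arbitrary. Skills may depend on the label, vary with the instance, and be negative. If all skills lie in $\{\pm1\}$, then (3) is the original dominance condition. If $s$ is a function of $y$, we obtain the asymmetric Dawid–Skene model with ordered workers.

For two sensors, the set of skill vectors allowed by (3) cannot be enlarged. Suppose one vector $s$ with $s^1>s^2$ were added. The instances $(y,s)$ and $(-y,-s)$ produce the same readings, but their optimal actions differ when $c_2=(s^1-s^2)/4$.

**Reduction to a nested expectation:** Define

$$\theta^k=\mathbb E\Big[\frac{\hat y^k-\hat y^1}{2}\,\Big|\,y,s\Big]=\frac{y(s^k-s^1)}2,\qquad \mu=\theta^K .$$

By (3), $|\theta^k|$ is nondecreasing in $k$, and

$$g_k:=\gamma_1-\gamma_k=\mathbb E|\theta^k|=\mathbb E[\theta^k\operatorname{sgn}\mu]. \tag{4}$$

For noiseless sensors, (4) is the probability of disagreement. For noisy sensors, one reading per instance does not determine it. For example, with uniform labels, the skills $(0,0)$ and $(0,1)$ both produce two independent fair bits.

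Section II allows any number of readings. For $T^{-1/4}\le c\le1/4$ and the worst division of the total cost $c$ among the sensors, the minimax regret is of order $(cT^2\log T)^{1/3}$, whatever the value of $K$. Section III gives the rate when the readings per round are limited. Throughout, $\lesssim$ and $\gtrsim$ hide universal constants.

## II. Algorithm and Regret Bounds

Finding the sign of $\mu$ takes about $\mu^{-2}$ readings. The algorithm, Multilevel Apple Tasting (MAT), treats each dyadic scale of $|\mu|$ separately. It tends to abandon instances that appear to belong to another scale, and reweights the others so that this causes no bias.

Given a budget $N\ge4$, let $L$ be the largest integer with $L4^L\le N$. For $\ell=1,\dots,L$, set

$$\varepsilon_\ell=2^{-\ell},\qquad b_\ell=512\cdot4^\ell,\qquad H_\ell=Lb_\ell,\qquad N_\ell=\lceil N/(L4^\ell)\rceil .$$

On a given instance, let $\bar x_h$ be the average of $(\hat y^K-\hat y^1)/2$ over the first $h$ readings. Put

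$$\sigma_0=0,\qquad \sigma_\ell=\operatorname{sgn}(\bar x_{H_\ell})\,\mathbf 1\{|\bar x_{H_\ell}|\ge\varepsilon_\ell\}.$$

Let $\mathcal K$ contain the largest index $k$ for each value taken by $\lfloor TC_k\rfloor$. Then $|\mathcal K|\le T+1$. Since $\gamma_k$ is nonincreasing, $\mathcal K$ contains an action within $1/T$ of optimal.

---

**Algorithm 1** MAT

**Input:** costs, horizon $T$, budget $N=(T/c)^{2/3}(\log T)^{1/3}$.

**Exploration:** For each $\ell=1,\dots,L$, spend $N_\ell$ rounds on the following probe. All readings have depth $K$, and the prediction is the first output of sensor $K$.

1. Set $w\leftarrow1$.
2. For $j=1,\dots,L$, take $b_\ell$ more readings. Call step $j$ a *miss* if $|\bar x_{jb_\ell}|\notin[\varepsilon_\ell/4,\,5\varepsilon_\ell]$. On a miss, toss a fair coin: either end the probe with $W_\ell=0$ and all records zero, or set $w\leftarrow2w$ and continue.
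3. Set $W_\ell=w(\sigma_\ell-\sigma_{\ell-1})$.
4. Take $H_\ell$ fresh readings, and let $\Theta^k$ be their average of $(\hat y^k-\hat y^1)/2$. Record $W_\ell\Theta^k$ for each $k$.

**Estimation:** Let $\hat g_k$ be the sum over $\ell$ of the average record at level $\ell$.

**Commitment:** In the remaining rounds, play $a_k$ for the $k\in\mathcal K$ that maximizes $\hat g_k-C_k$.

---

**Theorem 1:** Let $K\ge2$, $T\ge8$ and $T^{-1/4}\le c\le1$.

(a) For all costs with total $c$ and every $\mathcal D$ satisfying (3),

$$R_T(\mathrm{MAT})\lesssim(cT^2\log T)^{1/3}. \tag{5}$$

(b) Suppose also that $c\le1/4$ and $c_1=\dots=c_{K-1}=0$. For every policy $\pi$, there is a $\mathcal D$ satisfying (3) with

$$R_T(\pi)\gtrsim(cT^2\log T)^{1/3}. \tag{6}$$

The proof of (a) uses only independence between readings. The sensors within one reading may be dependent.

### A. Regret Analysis

The first lemma shows that each instance contributes appreciable variance at only a bounded number of levels.

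**Lemma 1:** Fix an instance, and let $\tau_\ell$ be the number of readings in a probe at level $\ell$. With expectations conditional on the instance,

$$|\mu|\,\Big|\operatorname{sgn}\mu-\sum_\ell\mathbb EW_\ell\Big|\le4\cdot2^{-L}, \tag{7}$$

$$\sum_\ell(1+4^\ell\mu^2)\,\mathbb EW_\ell^2\lesssim1, \tag{8}$$

$$\sum_\ell4^{-\ell}\,\mathbb E\tau_\ell\lesssim L. \tag{9}$$

*Proof:* By Hoeffding's inequality,

$$\Pr\{|\bar x_{jb_\ell}-\mu|\ge\varepsilon_\ell/8\}\le2e^{-4j}\le16^{-j}. \tag{10}$$

Generate the first $H_\ell$ readings in advance, and let $O$ be the number of misses among all $L$ steps. Given these readings, the probe survives with probability $2^{-O}$, and then $w=2^O$. Therefore

$$\mathbb EW_\ell=\mathbb E[\sigma_\ell-\sigma_{\ell-1}],\qquad \mathbb EW_\ell^2=\mathbb E[2^O(\sigma_\ell-\sigma_{\ell-1})^2].$$

The means sum to $\mathbb E\sigma_L$. If $|\mu|\ge2\varepsilon_L$, then $\sigma_L=\operatorname{sgn}\mu$ except with probability $16^{-L}$. Otherwise the left side of (7) is at most $2|\mu|\le4\varepsilon_L$. This proves (7).

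For (8), first suppose that $\varepsilon_\ell/2\le|\mu|\le4\varepsilon_\ell$. This holds at no more than four levels, and at each of them $4^\ell\mu^2\le16$. By (10), step $j$ is a miss with probability at most $16^{-j}$. Since $O$ is at most the index of the last miss,

$$\mathbb E2^O\le1+\sum_{j\ge1}2^j16^{-j}\le2. \tag{11}$$

Hence $\mathbb EW_\ell^2\le8$ at these levels.

At any other level, (10) shows that $\sigma_\ell=\sigma_{\ell-1}$ except with probability $2\cdot16^{-L}$. Their common value is $0$ if $|\mu|<\varepsilon_\ell/2$. It is $\operatorname{sgn}\mu$ if $|\mu|>4\varepsilon_\ell$, which requires $\ell\ge3$. Using $O\le L$, we get $\mathbb EW_\ell^2\le8^{1-L}$. These levels contribute at most $2L4^L8^{1-L}\le8$ to (8).

For (9), at most six levels satisfy $\varepsilon_\ell/8\le|\mu|\le6\varepsilon_\ell$. At these we use $\tau_\ell\le2Lb_\ell$. At any other level, step $j$ fails to be a miss with probability at most $16^{-j}$. Applying the argument of (11) to the non-misses shows that the probe survives $j$ steps with probability at most $2^{1-j}$. Thus $\mathbb E\tau_\ell\le b_\ell(4+L2^{1-L})\le5b_\ell$. Summing over the levels gives (9). ∎

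**Lemma 2:** Under (3), for any budget $N\ge4$, exploration lasts at most $N$ rounds and takes $O(N)$ readings in expectation. Moreover,

$$\mathbb E\max_{k\in\mathcal K}|\hat g_k-g_k|\lesssim\sqrt{\frac{L+\log|\mathcal K|}{N}}. \tag{12}$$

*Proof:* The first two claims follow from $N_\ell\le2N/(L4^\ell)$ and (9). By (4), (7) and $|\theta^k|\le|\mu|$, the bias of $\hat g_k$ is at most $4\cdot2^{-L}$. This is $O(\sqrt{L/N})$ by the maximality of $L$.

Index the exploration rounds by $i$. Let $\ell(i)$ be the level of round $i$, and let $v_i$ be its weight $W_{\ell(i)}$ divided by $N_{\ell(i)}$. Then

$$\hat g_k=\sum_iv_i\theta_i^k+\sum_iv_i(\Theta_i^k-\theta_i^k), \tag{13}$$

where abandoned probes contribute zero.

Given the instances and the weights, the second sum is centered and sub-Gaussian, with variance proxy $\sum_iv_i^2/H_{\ell(i)}$. By (8), this proxy has mean

$$\sum_\ell\frac{\mathbb EW_\ell^2}{N_\ell H_\ell}\lesssim\frac1N.$$

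The expected maximum of the absolute value of this sum over $\mathcal K$ is therefore $O(\sqrt{\log(2|\mathcal K|)/N})$.

For the first sum, put $f_i(k)=|v_i\theta_i^k|$. This is nondecreasing in $k$, with $f_i(1)=0$. Also, $v_i\theta_i^k$ equals $f_i(k)$ times a sign that does not depend on $k$. By symmetrization, the expected maximal deviation of the first sum from its mean is at most a constant times

$$\mathbb E\max_k\Big|\sum_i\zeta_if_i(k)\Big|, \tag{14}$$

where the $\zeta_i$ are independent standard Gaussians. Set $u_k=\sum_if_i(K)f_i(k)$. For $j<k$, monotonicity gives

$$\sum_i(f_i(k)-f_i(j))^2\le u_k-u_j .$$

Given the $f_i$, the increments of the Gaussian process in (14) thus have variances no larger than those of Brownian motion at the times $u_k$. The process is symmetric and vanishes at $k=1$. The Sudakov–Fernique inequality therefore bounds (14) by $2\,\mathbb E\sqrt{u_K}$. Finally, by (8),

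$$\mathbb Eu_K=\sum_\ell\frac{\mathbb E[W_\ell^2\mu^2]}{N_\ell}\le\frac LN\sum_\ell\mathbb E[4^\ell\mu^2W_\ell^2]\lesssim\frac LN .$$

Adding the three bounds gives (12). ∎

**Proof of Theorem 1(a):** The hypotheses give $4\le N\le T^{5/6}(\log T)^{1/3}\le T$. Hence exploration fits in the horizon, and $L+\log|\mathcal K|\lesssim\log T$.

Sensor $K$ has the smallest error rate, so exploration contributes at most $c$ times the expected number of readings. Each later round contributes at most $2\max_{k\in\mathcal K}|\hat g_k-g_k|+1/T$. By Lemma 2,

$$R_T(\mathrm{MAT})\lesssim cN+T\sqrt{(\log T)/N}+1.$$

Substituting $N$ gives (5). ∎

### B. Lower Bound

The following family is used both here and in Section III. Fix an integer $1\le d\le K/2$ and a number $0<c_0\le1/4$. In a *two-block problem*:

- The first $K-d$ sensors have skill zero.
- The last $d$ sensors share a random skill $z\in[0,c_0/2]\cup\{1\}$.
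- The label is uniform and independent of $z$.
- Sensor $K-d+1$ costs $c_0$. If $d\ge2$, sensor $K-d+2$ costs $1/2$. All others are free.

Such a problem satisfies (3). Call a reading *informative* if its depth exceeds $K-d$. Let $\tau_t$ now denote the number of informative readings in round $t$, and put $M=\sum_t(\tau_t-1)_+$.

**Lemma 3:** Consider two such problems with $\mathbb E_\pm z=2c_0\pm2\Delta$, where $\Delta>0$. For a given policy, let $P_\pm$ be the laws of its transcript. Let $R_\pm$ be its regrets against the better of $a_d$ and $a_{K-d+1}$. Then

$$R_+\ge\frac{c_0}2\,\mathbb E_+M,\qquad R_++R_-\ge T\Delta\,\big(1-\mathrm{TV}(P_+,P_-)\big).$$

*Proof:* The two actions have expected losses $1/2$ and $1/2\mp\Delta$. Consider a round with $\tau$ informative readings. The event $\{\tau=0\}$ is independent of the instance, and on it the expected loss is $1/2$.

Now let $\tau\ge1$, and suppose that no reading goes beyond sensor $K-d+1$. Given $z$ and the readings, the posterior mean of $y$ has absolute value at most $z+c_0(\tau-1)$. This is trivial for $z=1$. For $z\le c_0/2$, it follows from

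$$\tanh(\tau\operatorname{artanh}z)\le z+(\tau-1)\operatorname{artanh}z\le z+2z(\tau-1).$$

Adding the cost $c_0\tau$, the conditional expected loss of any prediction is at least

$$\frac{1-z}2+c_0+\frac{c_0}2(\tau-1).$$

If some reading goes deeper, the cost alone is at least this large. Taking expectations and summing over rounds,

$$R_+\ge\Delta\sum_tP_+\{\tau_t=0\}+\frac{c_0}2\mathbb E_+M,\qquad R_-\ge\Delta\sum_tP_-\{\tau_t\ge1\}.$$

Both claims follow. ∎

We next spread the gap $\Delta$ evenly over many scales. Take $d=1$ and $c_0=c$. Let $L\ge1$ now be any integer, put $z_\ell=c2^{-\ell}$, and let $0<\Delta\le z_L/16$. Define $\mathcal D_\pm$ by

$$\Pr\nolimits_\pm\{z=z_\ell\}=\frac1{4L}\pm\frac{2\Delta}{Lz_\ell}\quad(1\le\ell\le L),\qquad \Pr\nolimits_\pm\{z=1\}=2c-\frac1{4L}\sum_\ell z_\ell, \tag{15}$$

with the remaining mass at zero. Each $z_\ell$ has mass between $1/(8L)$ and $3/(8L)$, and zero has mass at least $1/8$. Also $\mathbb E_\pm z=2c\pm2\Delta$.

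**Lemma 4:** Let $x_1,x_2,\dots$ be the outputs of sensor $K$ on one instance. Let $\tau$ be a randomized stopping time that is almost surely finite under $\mathcal D_\pm$. The laws $P^\tau_\pm$ of the stopped observations, together with the randomization, satisfy

$$\mathrm{KL}(P_+^\tau\,\|\,P_-^\tau)\lesssim\frac{\Delta^2}L\,\mathbb E_+(\tau-1)_+ .$$

*Proof:* We may assume that $\mathbb E_+\tau<\infty$. Let $\mathbb E_0$ refer to $z=0$, under which the $x_j$ are independent fair signs. Let $\Lambda_\ell$ be the likelihood ratio at time $\tau$ of $z=z_\ell$ against $z=0$, with the label averaged out. The densities $p_\pm$ of $P_\pm^\tau$ relative to $z=0$ satisfy

$$p_+-p_-=\frac{4\Delta}L\sum_\ell\frac{\Lambda_\ell-1}{z_\ell},\qquad p_-\ge\frac1{8L}\sum_\ell(1+\Lambda_\ell).$$

Write $\Lambda_\ell-1=(\sqrt{\Lambda_\ell}+1)(\sqrt{\Lambda_\ell}-1)$, and apply the Cauchy–Schwarz inequality over $\ell$. Bounding the KL divergence by the $\chi^2$ divergence gives

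$$\mathrm{KL}(P_+^\tau\|P_-^\tau)\le\mathbb E_0\frac{(p_+-p_-)^2}{p_-}\le\frac{256\Delta^2}L\sum_\ell\frac{\mathbb E_0(\sqrt{\Lambda_\ell}-1)^2}{z_\ell^2}. \tag{16}$$

Fix $\ell$, and put $S_j=x_1+\dots+x_j$. Under $z=z_\ell$, the conditional mean of $x_{j+1}$ given the past is

$$\beta_j=z_\ell\tanh(S_j\operatorname{artanh}z_\ell),\qquad|\beta_j|\le\min\{1/8,\ 2z_\ell^2|S_j|\}.$$

The likelihood ratio at time $j$ is $\lambda_j=\prod_{i<j}(1+\beta_ix_{i+1})$, and $\lambda_\tau=\Lambda_\ell$. Set $V_j=\sum_{i<j}\beta_i^2$, and define the stopping time

$$\tau'=\min\big\{\tau,\ \inf\{j:V_{j+1}>1\}\big\}.$$

We use $\log\lambda\le2(\sqrt\lambda-1)$ and $-\frac12\log(1-\beta_j^2)\le\beta_j^2$. By optional stopping,

$$\mathbb E_0(\sqrt{\lambda_{\tau'}}-1)^2\le-\mathbb E_0\log\lambda_{\tau'}\le\mathbb E_0V_{\tau'}\le\mathbb E_0\min\{1,V_\tau\}.$$

On $\{\tau'<\tau\}$ we have $V_\tau>1$. On this event, $(\sqrt{\lambda_\tau}-1)^2\le\lambda_\tau+1$ has conditional mean, given the history at $\tau'$, at most

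$$\lambda_{\tau'}+1\le2(\sqrt{\lambda_{\tau'}}-1)^2+3.$$

Consequently, with $A=\sum_{j<\tau}S_j^2$,

$$\mathbb E_0(\sqrt{\Lambda_\ell}-1)^2\le5\,\mathbb E_0\min\{1,V_\tau\}\le5\,\mathbb E_0\min\{1,4z_\ell^4A\}. \tag{17}$$

The sum over levels now splits into two geometric series, so no factor of $L$ is lost:

$$\sum_\ell\min\{z_\ell^{-2},\,4z_\ell^2A\}\le\tfrac{16}3\sqrt A. \tag{18}$$

Finally, let $\nu=(\tau-1)_+$, and take empty maxima to be zero. Then

$$\max_{j<\tau}|S_j|\le\mathbf 1\{\nu\ge1\}+\max_{1\le j\le\tau}|S_j-S_1| .$$

By Doob's inequality and Wald's identity, the right side has $L^2$ norm at most $3\sqrt{\mathbb E_0\nu}$. Since $S_0=0$, we have $A\le\nu\max_{j<\tau}S_j^2$. The Cauchy–Schwarz inequality gives

$$\mathbb E_0\sqrt A\le3\,\mathbb E_0\nu\le24\,\mathbb E_+\nu,$$

where the last step uses $\Pr_+\{z=0\}\ge1/8$. Together with (16)–(18), this proves the lemma. ∎

**Proof of Theorem 1(b):** Use (15) with

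$$L=\lceil(\log_2T)/12\rceil,\qquad\Delta=\kappa(cL/T)^{1/3},$$

where $\kappa\le1/32$ is a small universal constant. Since $c^2T\ge\sqrt T$, we have $\Delta/z_L\le2\kappa(L/T^{1/4})^{1/3}\le1/16$, as required.

If $R_+\ge T\Delta$, we are done. Otherwise Lemma 3 gives $\mathbb E_+M\le2T\Delta/c$. Given the past, the policy's behavior in a round is a randomized stopping rule for the outputs of sensor $K$, because all other outputs are independent fair signs. The chain rule and Lemma 4 yield

$$\mathrm{KL}(P_+\|P_-)\lesssim\frac{\Delta^2}L\,\mathbb E_+M\le2\kappa^3 .$$

For small $\kappa$, Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. By Lemma 3, $\max\{R_+,R_-\}\ge T\Delta/4$, which proves (6). ∎

The same lemmas settle the underlying estimation problem.

**Corollary 1:** Coins are drawn independently from an unknown population. Each coin yields i.i.d. tosses in $[-1,1]$ with its own mean $\mu$. A procedure examines the coins one after another, deciding adaptively when to leave each one and never returning to it. It must use at most $N$ tosses in expectation under every population. For $N$ above a universal constant, the minimax expected absolute error in estimating $\mathbb E|\mu|$ is of order

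$$\sqrt{(\log N)/N}. \tag{19}$$

*Proof:* For the upper bound, run the probes on the tosses, with $\Theta$ the average of the fresh tosses and a budget that is a small multiple of $N$. The proofs of Lemmas 1 and 2 apply unchanged, with a single quantity to estimate.

For the lower bound, use $\pm1$ tosses with $\mu=yz$. Take (15) with $c=1/4$, $L=\lceil(\log_2N)/12\rceil$ and $\Delta=\kappa\sqrt{L/N}$. For small $\kappa$ we have $\Delta\le z_L/16$, and Lemma 4 with the chain rule bounds the total KL divergence by $1/2$. The two values of $\mathbb E|\mu|$ differ by $4\Delta$, so the expected error is at least $\Delta$ under one of them. ∎

## III. Extension to a Limited Number of Readings

Now allow at most $m\ge1$ readings per round. For an integer $1\le d\le K/2$, let $R_T^d$ be the regret (2) with the minimum restricted to $d\le k\le K+1-d$. Thus $R_T^1=R_T$.

The sensors at the two ends of the cascade can replace repeated readings, even though their skills are unknown and unequal. Only the product $dm$ matters.

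**Theorem 2:** Let $n=dm$ and $T\ge2$.

(a) Let $0<\epsilon<2/3$ and $n\le T^{2/3-\epsilon}$. For all costs with total at most one, there is a policy $\pi$ with at most $m$ readings per round such that, under (3),

$$R_T^d(\pi)\le B_\epsilon\Big(\frac Tn+\frac T{\sqrt{n\log T}}\Big), \tag{20}$$

where $B_\epsilon$ depends only on $\epsilon$.

(b) For every $d$ and $m$, there are costs with total at most one for which the following holds. Every policy $\pi$ with at most $m$ readings per round has

$$R_T^d(\pi)\gtrsim\frac Tn+\frac T{\sqrt{n\log T}}$$

for some $\mathcal D$ satisfying (3).

For $d=1$ and worst-case costs, any fixed limit on the readings therefore forces linear regret. Reaching the rate of Theorem 1 requires $m\gtrsim T^{2/3}/(\log T)^{5/3}$.

For $m=1$, no instance is read twice. Against the middle third of the cascade, the minimax regret per round is then of order $1/K+1/\sqrt{K\log T}$, for worst-case costs and $K\le T^{2/3-\epsilon}$.

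The upper bound builds a substitute for the label out of votes whose skills are ordered.

**Lemma 5:** Let $h\ge2$ and $0<\rho\le1/4$. There is a function $f:\{\pm1\}^{2h}\to\mathbb R$ with $|f|\le(1+\log h)e^{h\rho^2/2}$ and the following property. Suppose the votes $w_r$ are independent with means $y\alpha_r$, where $y\in\{\pm1\}$ and $1\ge\alpha_1\ge\dots\ge\alpha_{2h}\ge0$. Then

$$\alpha_{2h}\,|\mathbb Ef-y|\lesssim\frac1{\rho h},\qquad\alpha_{2h}^2\Pr\{f\ne y\}\le\frac{8\log h}h. \tag{21}$$

*Proof:* Let $U=\sum_{r\le h}w_r$ and $b=\sqrt{2h\log h}$. Set $f=\operatorname{sgn}U$ if $|U|\ge b$. Otherwise set $f=f_0$, where

$$f_0=\frac2\pi\int_0^\rho\Big(1-\frac{u^2}{\rho^2}\Big)\operatorname{Im}\prod_{r>h}(1+iuw_r)\,\frac{du}u .$$

The imaginary part is at most $e^{h\rho^2/2}\min\{1,hu\}$ in absolute value, which gives the bound on $|f|$.

Since $f$ is odd, we may take $y=1$. Write $\alpha=\alpha_h$. Hoeffding's inequality gives $\Pr\{U\le-b\}\le1/h$, and

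$$\Pr\{U<b\}\le e^{-h\alpha^2/8}\quad\text{if }h\alpha^2\ge8\log h. \tag{22}$$

The second bound in (21) is trivial when $h\alpha^2<8\log h$, and otherwise follows from (22).

For the first bound, put $\Sigma=\sum_{r>h}\alpha_r$ and $Q=\sum_{r>h}\alpha_r^2$. The ordering gives $Q\le\alpha\Sigma\le h\alpha^2$. Let

$$G(u)=(1-u^2/\rho^2)\prod_{r>h}(1+iu\alpha_r).$$

By independence, $\mathbb Ef_0=\frac2\pi\int_0^\rho\operatorname{Im}G(u)\,du/u$. Integrating the polynomial $(G(u)-1)/u$ around the upper half-disc of radius $\rho$ gives

$$1-\mathbb Ef_0=\frac1\pi\int_0^\pi G(\rho e^{i\phi})\,d\phi .$$

On this arc, $|1+iu\alpha_r|^2=1-2\rho\alpha_r\sin\phi+\rho^2\alpha_r^2$. Hence $|G|\le2\sin\phi\,\exp(-\rho\Sigma\sin\phi+\rho^2Q/2)$, and

$$|1-\mathbb Ef_0|\lesssim\frac{e^{\rho^2Q/2}}{(1+\rho\Sigma)^2}. \tag{23}$$

Let $p=\Pr\{|U|<b\}$. We claim that $p\,e^{\rho^2Q/2}\lesssim1+\rho\Sigma$. There are three cases.

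- If $\rho^2Q\le1$, the claim is immediate.
- If $h\alpha^2\ge8\log h$, it follows from (22) and $\rho^2Q/2\le h\alpha^2/32$.
- Otherwise $e^{\rho^2Q/2}\le h^{1/4}$, while $\rho\Sigma\ge\rho Q/\alpha>1/\alpha>\sqrt{h/(8\log h)}\gtrsim h^{1/4}$.

The two halves of the votes are independent. By (23) and the claim,

$$|\mathbb Ef-1|\le\frac2h+p\,|1-\mathbb Ef_0|\lesssim\frac1h+\frac1{1+\rho\Sigma}.$$

Since $\Sigma\ge h\alpha_{2h}$, the first bound in (21) follows. ∎

**Proof of Theorem 2(a):** Always playing $a_d$ has regret at most $T$. We may therefore assume that $n\ge32$ and that $T$ is large in terms of $\epsilon$. Exploration uses readings of depth $K$ and predicts with sensor $K$.

From each reading and each $r\le d$, form a vote equal to $\hat y^{K+1-r}$ or $-\hat y^r$, chosen by a fair coin. Given the instance, these votes are independent with means $y(s^{K+1-r}-s^r)/2$. By (3), their skills are nonincreasing in $r$. For $d\le k\le K+1-d$, each of these skills is at least

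$$D_k:=(s^k-s^d)/2\ge0.$$

The quantities to be estimated are $\mathbb ED_k=\gamma_d-\gamma_k$.

Let $j$ range over the powers of two in $[1,m]$. From the first $j$ readings, discard the votes with $r=d$ that come from odd-numbered readings. Keep $2h_j$ of the remaining votes, ordered by $r$, where

$$h_j=\big\lfloor(dj-\lceil j/2\rceil)/2\big\rfloor.$$

Let $f^{(j)}$ be the function of Lemma 5 applied to these votes, with

$$\rho=\min\Big\{\frac14,\sqrt{\frac{\epsilon\log T}{2n}}\Big\}.$$

Put $f^{(j)}=0$ if $h_j<2$, and put $f^{(1/2)}=0$. Then $|f^{(j)}|\lesssim T^{\epsilon/4}\log T$.

Let $\Theta_j^k$ be the average of $(\hat y^k-\hat y^d)/2$ over the odd-numbered readings among the first $j$. Given the instance, it is independent of the retained votes. It has mean $yD_k$ and variance at most $2/j$. Define

$$Z_j^k=(f^{(j)}-f^{(j/2)})\,\Theta_j^k .$$

The means telescope, and the largest $j$ has $h_j\ge n/16$. By (21),

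$$\Big|\sum_j\mathbb EZ_j^k-(\gamma_d-\gamma_k)\Big|\lesssim\frac1{\rho n}. \tag{24}$$

Also by (21), $D_k^2\Pr\{f^{(j)}\ne y\mid y,s\}\lesssim(\log T)/j$. Here we use that $h_j\ge j/4$ when $h_j\ge2$, and that $j\le4$ otherwise. The difference $f^{(j)}-f^{(j/2)}$ vanishes when both terms equal $y$. Therefore

$$\mathbb E(Z_j^k)^2\lesssim T^{\epsilon/2}(\log T)^3/j. \tag{25}$$

For each $j$, spend $\lceil nT^\epsilon/j\rceil$ rounds with $j$ readings each. Estimate $\mathbb EZ_j^k$ by the median of means.² For $\delta\le1/2$, given $q\ge\lceil8\log(1/\delta)\rceil$ i.i.d. samples of variance at most $v$, this estimator has error $O(\sqrt{v\log(1/\delta)/q})$ with probability at least $1-\delta$.

Take $\delta=T^{-3}$, and form $\mathcal K$ as before from the indices $d,\dots,K+1-d$. Estimate $\gamma_d-\gamma_k$ by summing over $j$. By (24), (25) and a union bound, with probability $1-O(1/T)$ all errors over $\mathcal K$ are

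$$O\Big(\frac1{\rho n}+\frac{(\log T)^3}{T^{\epsilon/4}\sqrt n}\Big)=O_\epsilon\Big(\frac1n+\frac1{\sqrt{n\log T}}\Big).$$

Commit to the action in $\mathcal K$ with the smallest estimated loss. Exploration takes $O(nT^\epsilon\log T)$ readings, and no more rounds than that. This is $o(T/\sqrt{n\log T})$, because $n^{3/2}\le T^{1-3\epsilon/2}$. The bound (20) follows. ∎

**Proof of Theorem 2(b):** Let $J=\min\{n,\lceil4\log T\rceil\}$ and $r=\frac18\sqrt{J/n}$. By Bernstein's theorem,³ every polynomial of degree at most $J$ is at uniform distance at least $\kappa/J$ from $|x|$ on $[-1,1]$, for a universal $\kappa>0$. By duality and symmetrization, there are symmetric probability measures $\nu_\pm$ on $[-r,r]$ with the same first $J$ moments and

$$\int|x|\,d(\nu_+-\nu_-)\ge2\kappa r/J .$$

Use two-block problems with $c_0=1/4$. Let $z=1$ with probability $q$, and otherwise let $z=|x|$ with $x\sim\nu_\pm$. Choose $q\in[0,1/2]$ so that the two values of $\mathbb Ez$ average to $1/2$. Lemma 3 then applies with

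$$\Delta\ge\frac{\kappa r}{4J}=\frac{\kappa}{32\sqrt{nJ}}.$$

In each round, reveal all $n$ outputs that $m$ readings of the last $d$ sensors could produce. Expand their densities on $\{\pm1\}^n$ in the orthonormal basis of monomials. The coefficients of degree at most $J$ agree under the two problems. The squared $L^1$ distance is thus at most

$$4\sum_{j>J}\binom njr^{2j}\le4\sum_{j>J}(e/64)^j\le4e^{-J},$$

and it is zero if $J=n$. Over $T$ rounds, $\mathrm{TV}(P_+,P_-)\le1/T\le1/2$. Lemma 3 gives regret at least $T\Delta/4$ in one of the two problems, which is the claimed order. ∎

For fixed $c$, MAT takes $O(T^{2/3}(\log T)^{1/3})$ readings in any one round. For $d=1$, the two theorems therefore cover all limits $m$ except those between $T^{2/3-\epsilon}$ and this value. We have not determined the exact order in that window.

## IV. Relationship to Sensor Selection, Crowdsourcing and Nested Simulation

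Later work on sensor selection replaces dominance by *weak dominance*.⁴ This asks that the optimal index $i$ satisfy $C_j-C_i\ge\Pr\{\hat y^i\ne\hat y^j\}$ for all $j>i$. With one reading per round, it defines an essentially maximal learnable class. However, it counts noise as useful disagreement: two useless independent sensors with $0<c_2<1/2$ violate it, although they satisfy (3). Theorem 1 shows that repeated readings make the whole class (3) uniformly learnable.

In crowdsourcing, the Dawid–Skene model⁵ gains identifiability from a matrix of mean responses with rank one or two. The permutation-based model⁶ drops the rank condition, but it orders both workers and tasks and takes every worker to be no worse than chance. Condition (3) orders only the workers.

The rate $1/n+1/\sqrt{n\log T}$ is known for mixtures of binomials with $n$ identically distributed tosses per coin.⁷ The case $d=1$ of Theorem 2 is essentially a regret version of those results. The moment-matching argument in part (b) comes from that literature and from work on nonsmooth functionals,⁸ as does the use of half the sample to decide when to switch estimators. Lemma 5 adds that the same resolution is available from votes with unknown, unequal, ordered skills.

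The telescoping over levels is multilevel Monte Carlo.⁹ Without regularity assumptions, its standard analysis estimates $\mathbb E|\mu|$ to accuracy $\delta$ with $O(\delta^{-2}\log^2(1/\delta))$ samples. The order $\delta^{-2}$ is known under conditions that limit the mass of $\mu$ near zero.¹⁰ Corollary 1 shows that with no such condition, for bounded tosses and coins examined in turn, the exact order is $\delta^{-2}\log(1/\delta)$. We know of no earlier proof of either bound at this order. Since $\max\{\mu,0\}=(\mu+|\mu|)/2$, the same order applies to the value of information in a choice between two decisions.

Random termination with reweighting is the classical Russian roulette of Monte Carlo simulation. Adaptive inner sample sizes appear in Giles and Haji-Ali.¹¹ The closest precedent for the probes and for Lemma 4 is the work of Lee and Valiant.¹² They use early stopping, and a Hellinger lower bound for adaptive procedures, to estimate the fraction of coins on one side of a known gap. Here there is no gap, and the logarithm in Theorem 1 comes from having to examine every scale.

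---

¹ M. Hanawal, J. Wang, V. Saligrama and C. Szepesvári. Label prediction under partial monitoring. Manuscript.

² See G. Lugosi and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19.

³ S. Bernstein (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37.

⁴ M. Hanawal, C. Szepesvári and V. Saligrama. Sequential learning without feedback. arXiv:1610.05394. A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sensor selection. arXiv:1901.04676.

⁵ A. P. Dawid and A. M. Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.

⁶ N. Shah, S. Balakrishnan and M. Wainwright (2021). A permutation-based model for crowd labeling: optimal estimation and robustness. *IEEE Transactions on Information Theory* 67.

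⁷ K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*. R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553. W. Lin, R. He, P. Liang and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.

⁸ O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113. T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

⁹ M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

¹⁰ K. Bujok, B. Hambly and C. Reisinger (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodology and Computing in Applied Probability* 17. M. Giles and T. Goda (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing* 29.

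¹¹ M. Giles and A.-L. Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

¹² J. C. H. Lee and P. Valiant (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
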